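\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\mainmatter

\title{On filtering covariance matrices: competing with the best hierarchy of factors in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On filtering covariance matrices}
\institute{}
\maketitle

\begin{abstract}
Hierarchical clustering is used in finance to remove noise from covariance matrices. Its usual justification assumes a true, well separated hierarchy. We give a filter that needs neither assumption. Let $\Hk_k$ be the set of covariance matrices of $N$ assets for which, in some binary hierarchy, each cluster shares at most $k$ factors with the other assets. Let $d$ be the Fisher--Rao distance. For any nonsingular $\Sigma$ and fixed $\gamma>0$, our filter takes $T\ge\widetilde\Omega(N)$ independent Gaussian observations and returns, with high probability, a matrix $Q$ with
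\[
d(Q,\Sigma)\le(1+\gamma)\,d(\Sigma,\Hk_k)+\widetilde O\big(k^{1/4}N^{3/4}/\sqrt T\big).
\]
The tildes hide powers of $\log(NT\kappa)$, where $\kappa$ bounds the condition number of $\Sigma$. The number of real arithmetic operations is polynomial, with an exponent independent of $k$. In contrast, eigenvalue cleaning and space-conserving linkage need $N^{2-o(1)}$ observations to make $d$ small, even on $\Hk_1$. The main tool is an algorithm that finds a roughly balanced cut of a Gaussian vector whose mutual information is within polylogarithmic factors of that of the best balanced cut, up to a small additive error.

\medskip
\noindent\textbf{Keywords:} clustering; noisy covariance matrix; factor model; Fisher--Rao distance; mutual information; oracle inequality
\end{abstract}

\section{Filtering for financial risk modelling}

The empirical covariance matrix of $N$ assets is noisy, and two families of filters are commonly applied to it. The first modifies its eigenvalues according to Random Matrix Theory \cite{laloux,bun}. The second clusters the assets and replaces each block of correlations by a constant \cite{mantegna,tola}. Marti, Nielsen, Donnat and Andler \cite{marti} support the second approach by proving that linkage algorithms recover the clusters of a hierarchical correlation block model. As a foundation for filtering, such a result has two shortcomings:
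\begin{enumerate}[(i)]
\item it needs a true hierarchy with gaps between its levels, whereas a market is at best close to a hierarchy, with unequal loadings and several factors per sector;
\item it concerns the partition, whereas risk is computed from the filtered matrix.
\end{enumerate}
We therefore ask whether an efficient filter can be as accurate as the best hierarchical description of the market, whatever the market is.

\medskip
\noindent\textbf{Hierarchies with $k$ factors.}
A hierarchy is a rooted binary tree whose leaves are the assets. A cluster is the set of leaves below a node. A positive definite matrix $P$ belongs to $\Hk_k$ if there is a hierarchy such that $\rank P_{A,A^c}\le k$ for every cluster $A$.

\medskip
The block-constant matrices of linkage filters, when positive definite, belong to $\Hk_1$. The class $\Hk_k$ contains the nested factor models in which each asset is exposed to at most $k$ common factors, with arbitrary loadings. It also contains Gaussian graphical models of treewidth less than $k$, with any number of hidden variables. In each case, a cluster is independent of its complement given $k$ variables. The parameter $k$ is the rank-width of Oum and Seymour \cite{oum}, taken over the reals.

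We measure errors by
\[
d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F ,
\]
which is $\sqrt2$ times the Fisher--Rao distance between the centered Gaussians. When $P$ and $Q$ are within a constant factor of each other, $d^2$ is comparable to the Kullback--Leibler divergence, used in \cite{tumminello} to compare filters. The empirical matrix has an error of order $N/\sqrt T$ for $T\ge 2N$.

\begin{theorem}\label{thm:filter}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $N\ge2$ and $1\le k\le N$. Let $\Sigma$ be any $N\times N$ positive definite matrix with condition number at most $\kappa$. Put $L=\log(NT\kappa)$ and assume $T\ge C_\gamma NL^{22}$. From $k,\kappa,\gamma$ and $T$ independent observations of $\mathcal N(0,\Sigma)$, one can compute in time polynomial in $N$, $T$ and $\log\kappa$ a matrix $Q$ such that, with probability at least $1-1/N$,
\[
d(Q,\Sigma)\le(1+\gamma)\inf_{P\in\Hk_k}d(\Sigma,P)+C_\gamma L^5\,\frac{k^{1/4}N^{3/4}}{\sqrt T}.
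\]
\end{theorem}

The infimum runs over all trees and all loadings. Up to logarithms, the last term is smaller than the error of the empirical matrix by a factor $(k/N)^{1/4}$.

We know of no earlier polynomial-time estimator that provably competes with the best multi-factor hierarchy. Recovery of clusters of variables has been studied under separation conditions \cite{marti,bunea}. Armstrong, Damle and Otto \cite{armstrong} estimate hierarchically low-rank covariance matrices on a tree that comes from spatial locations. Parshakova et al.\ \cite{parshakova} search for the tree by heuristics. Spectral and hierarchical filters are combined empirically in \cite{garcia}. Sparse plus low-rank estimators rely on incoherence, bounded spikiness or pervasive factors \cite{cpw,anw,poet}. The estimator of \cite{soloff} assumes nonnegative partial correlations, and its bound on the total divergence vanishes only for $T\gg N^2\log N$. The decomposition algorithms of \cite{oum,narasimhan} take time exponential in the width. Latent trees of binary variables can be learned without separation, with the sample bound $\widetilde O(N^{14})$ at fixed accuracy \cite{choo}.

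In Section~\ref{sec:search} we find a nearly best hierarchy for a known matrix (Theorems~\ref{thm:cut} and~\ref{thm:tree}). In Section~\ref{sec:filter} we turn this into a filter and compare it with the two classical families.

\section{On the search for a hierarchy}\label{sec:search}

A divisive algorithm must cut the assets into two large groups that depend little on each other. Mutual information is a natural cost, and it is symmetric and submodular. For a general function of this kind, polynomially many evaluations cannot approximate the best balanced cut within $o(\sqrt{N/\log N})$ \cite{svitkina}. We show that well-conditioned Gaussian vectors escape this barrier, and that the dependence on the condition number is polylogarithmic.

\medskip
\noindent\textbf{Notations}
\begin{itemize}
\item $C,c$ are positive absolute constants, and $x\lesssim y$ means $x\le Cy$.
\item $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and trace norms.
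\item $|\cdot|_1$ and $|\cdot|_\infty$ are entrywise norms.
\item $P_A$ is a principal submatrix, and $P_{B|A}=P_B-P_{B,A}P_A^{-1}P_{A,B}$.
\item $d_\infty(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|$.
\item $\cut_H(A)=\sum_{i\in A,\,j\notin A}H_{ij}$.
\end{itemize}
Running times count real arithmetic operations. Elementary functions, matrix decompositions and the two convex projections below are treated as exact. They can be computed to inverse-polynomial accuracy in polynomial time.

\subsection{The Fisher--Rao distance}

The function $d$ is a Riemannian distance, with line element $\|P^{-1/2}\,dP\,P^{-1/2}\|_F$. Both $d$ and $d_\infty$ satisfy the triangle inequality and are invariant under $P\mapsto VPV^\top$ for invertible $V$ \cite{bhatiaPD}. We use two further facts.

First, the ordered vector of logarithms of the eigenvalues of $P^{-1}Q$ is $1$-Lipschitz in each argument, from $d$ to the Euclidean norm. This follows from the Gel'fand--Naimark theorem \cite[Theorem III.4.5]{bhatia}, which says that $\log s(XY)-\log s(Y)$ is majorized by $\log s(X)$, where $s$ lists the singular values in decreasing order.

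Second, for a partition $(A,B)$ of the indices,
\begin{equation}\label{eq:contract}
d(P_A,Q_A)^2+d(P_{B|A},Q_{B|A})^2\le d(P,Q)^2 .
\end{equation}
Indeed, congruence by a block lower triangular matrix with identity diagonal does not change $(P_A,P_{B|A})$. So it suffices to differentiate this map at a block diagonal $P$. There the differential keeps the two diagonal blocks, which does not increase the line element.

\medskip
\noindent\textbf{Canonical coordinates of a cut.}
After linear changes of variables within $A$ and within $B$, a covariance matrix $\Gamma$ is a direct sum of an identity matrix and of $2\times2$ correlation matrices. We write their correlations as $\tanh\sigma_i$, with $\sigma_1\ge\sigma_2\ge\dots\ge0$. The number of nonzero $\sigma_i$ is $\rank\Gamma_{A,B}$.

\medskip
Let $D=\diag(I_A,-I_B)$. The logarithms of the eigenvalues of $\Gamma^{-1}D\Gamma D$ are the numbers $\pm2\sigma_i$, completed by zeros. Hence, if $\Gamma$ has condition number at most $\kappa$ and $\rank P_{A,B}\le k$, the first fact gives
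\begin{equation}\label{eq:tail}
e^{2\sigma_1}\le\kappa,\qquad \sum_{i>k}\sigma_i^2\le\tfrac12\,d(\Gamma,P)^2 .
\end{equation}

\subsection{The hierarchical factor model}

\begin{proposition}\label{prop:model}
Let $P\in\Hk_k$ have size $n$.
\begin{enumerate}[(a)]
\item Every $P_A$ and every $P_{B|A}$ belongs to $\Hk_k$.
\item If $n\ge2$, some $A$ with $n/3\le|A|\le2n/3$ has $\rank P_{A,A^c}\le k$.
\item For $m\ge1$, $P$ is the sum of a matrix of rank at most $6kn/m$ and a matrix that is block diagonal for a partition into blocks of size at most $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $P_A$, restrict the hierarchy to $A$. The block inversion formula shows that $P$ and $P^{-1}$ have the same rank across each cut. Since $P_{B|A}^{-1}$ is a principal submatrix of $P_{A\cup B}^{-1}$, (a) follows. For (b), descend from the root to the larger child until the size is at most $2n/3$. For (c), apply (b) recursively to the diagonal blocks of size greater than $m$. There are at most $3n/m$ cuts, and each removes a matrix of rank at most $2k$. \qed
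\end{proof}

\subsection{Graphs that imitate mutual information}

Let $\Xi$ be a $p\times p$ positive definite matrix with condition number at most $\kappa$. Twice the mutual information across a cut is
\[
f(A)=\log\det\Xi_A+\log\det\Xi_{A^c}-\log\det\Xi .
\]
Scaling $\Xi$ does not change $f$, so assume that its spectrum lies in $[1,\kappa]$.

We add independent noise of variance $e^{z_i}$ to coordinate $i$. For $z\in\mathbb R^p$, let
\[
\Lambda=\diag(e^{z_i}),\qquad g(z)=\log\det(\Xi+\Lambda),\qquad K(z)=\Lambda^{1/2}(\Xi+\Lambda)^{-1}\Lambda^{1/2}.
\]
Then $0\preceq K\preceq I$, $\partial_ig=K_{ii}$, and $\partial_jK_{ii}=-K_{ij}^2$ for $j\ne i$. Moreover $K_{ii}=e^{z_i}/(e^{z_i}+v_i)$, where $v_i\in[1,\kappa]$ is the variance of coordinate $i$ given the other, noisy, coordinates. Since $K^2\preceq K$, we have $K_{ij}^2\le K_{ii}(1-K_{ii})\le\kappa e^{-|z_i|}$. By symmetry,
\begin{equation}\label{eq:decay}
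K_{ij}^2\le\min\big(1,\ \kappa e^{-(|z_i|+|z_j|)/2}\big)\qquad(i\ne j).
\end{equation}

\begin{proposition}\label{prop:line}
For every $z$ and every $A$,
\[
\int_{\mathbb R}\ \sum_{i\in A,\,j\notin A}K_{ij}(z+\theta\one)^2\,d\theta\le\tfrac12f(A).
\]
\end{proposition}

\begin{proof}
Let $B=A^c$. Evaluate $g$ and $K$ at $z+u\one_A+v\one_B$, and put
\[
\varphi(u,v)=\|K_{A,B}\|_F^2=-\partial_u\partial_vg .
\]
The integral of $\varphi$ over $[-M,M]^2$ is
\[
g(M,-M)+g(-M,M)-g(M,M)-g(-M,-M).
\]
As $M\to\infty$, the logarithms of the large noise variances cancel, and this tends to $f(A)$. So $\iint\varphi=f(A)$.

Let $\Pi$ be the coordinate projection on $A$. Differentiation gives $\partial_uK=\frac12(\Pi K+K\Pi)-K\Pi K$, and hence
\[
\partial_uK_{A,B}=(\tfrac12I-K_A)K_{A,B}.
\]
Since $\|\frac12I-K_A\|\le\frac12$, we get $|\partial_u\varphi|\le\varphi$. Thus $\varphi(u,v)\ge e^{-|u-v|}\varphi(v,v)$, and integration gives $f(A)\ge2\int\varphi(v,v)\,dv$. \qed
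\end{proof}

\noindent\textbf{The graph of an ordering.}
Number the coordinates in any given order, and let $x=(1,2,\dots,p)$. For $i\neq j$, define
\[
H_{ij}=|i-j|\iint_{\mathbb R^2}K_{ij}(sx+\theta\one)^2\,ds\,d\theta .
\]

This graph reproduces $f$ along the ordering, and never exceeds it by much.

\begin{proposition}\label{prop:graph}
Let $0<\zeta\le1$ and $L=\log(2p\kappa/\zeta)$.
\begin{enumerate}[(a)]
\item $\cut_H(A)=f(A)$ for every initial segment $A$ of the ordering.
\item $\cut_H(A)\le CL^2f(A)+\zeta$ for every set $A$.
\item $0\le H_{ij}\lesssim L^2$, and $H$ can be computed with error $\zeta$ in $|\cdot|_1$ in time polynomial in $p$, $L$ and $1/\zeta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $z=sx+\theta\one$. The map $(s,\theta)\mapsto(z_i,z_j)$ has Jacobian $|i-j|$, so
\begin{equation}\label{eq:plane}
H_{ij}=\iint K_{ij}^2\,dz_i\,dz_j .
\end{equation}
This integral converges by \eqref{eq:decay}.

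(a) Fix $i$ and use the variables $s$ and $u=z_i$, so that $z_j=u+s(j-i)$. Then
\[
\partial_sK_{ii}=-\sum_{j\ne i}(j-i)K_{ij}^2 .
\]
Let $v_i^<$ be the variance of coordinate $i$ given the earlier coordinates, and $v_i^>$ its variance given the later ones. As $s\to+\infty$, the noise vanishes before $i$ and becomes infinite after $i$, so $K_{ii}\to e^u/(e^u+v_i^<)$. As $s\to-\infty$, the limit is $e^u/(e^u+v_i^>)$. Integrating in $s$ and then in $u$ gives
\[
\sum_{j\ne i}\operatorname{sign}(j-i)H_{ij}=\log v_i^<-\log v_i^> .
\]
Sum over $i\in A$. On the left, the terms with $j\in A$ cancel and $\cut_H(A)$ remains. On the right, we get $\log\det\Xi_A-(\log\det\Xi-\log\det\Xi_{A^c})=f(A)$.

(b) Let $M=CL$ with $C$ large. By \eqref{eq:decay}, restricting \eqref{eq:plane} to
\[
|z_i|\le M,\qquad|z_j|\le M,\qquad|z_i-z_j|\ge e^{-M}
\]
loses at most $\zeta/(2p^2)$. In this region, $|i-j|\le2M/|s|$ and $e^{-M}/p\le|s|\le2M$. Proposition~\ref{prop:line}, applied for each $s$, yields
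\[
\cut_H(A)\le\zeta+\int_{e^{-M}/p\le|s|\le2M}\frac{2M}{|s|}\,\frac{f(A)}2\,ds\le\zeta+CL^2f(A).
\]

(c) The square $[-M,M]^2$ has area $O(L^2)$. On it, the integrand of \eqref{eq:plane} is at most $1$. It is also $O(p)$-Lipschitz, because the derivative of $K$ in a direction $w$ has norm at most $2|w|_\infty$. A Riemann sum therefore suffices. \qed
\end{proof}

\subsection{Balanced cuts}

We shall need two Gaussian coordinates per asset. We call such a group a site, and cuts never split a site.

\begin{theorem}\label{thm:cut}
Consider $n\ge2$ sites with one or two coordinates each, and a covariance matrix $\Xi$ with condition number at most $\kappa$. Let $0<\zeta\le1$ and $L=\log(2n\kappa/\zeta)$. In time polynomial in $n$, $L$ and $1/\zeta$, one can find a set $A$ of sites with $n/10\le|A|\le9n/10$ and
\[
f(A)\le CL^3\Big(\min_{n/3\le|S|\le2n/3}f(S)+\zeta\Big).
\]
\end{theorem}

The proof combines Proposition~\ref{prop:graph} with the metric relaxation and region growing of Leighton and Rao \cite{lr}, and with projected gradient descent \cite{zinkevich}. Generating graphs in response to the current solution is in the spirit of \cite{krv}.

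\begin{proof}
Let $\mathcal D$ be the polytope of semimetrics $\delta$ on the sites with $0\le\delta_{ij}\le1$ and $\sum_{i,j}\delta_{ij}\ge4n^2/9$. If $S^*$ attains the minimum, the indicator $\delta^*$ of the pairs that it separates belongs to $\mathcal D$. Write $\langle H,\delta\rangle=\sum_{i<j}H_{ij}\delta_{ij}$.

\emph{Rounding.} Fix $\delta\in\mathcal D$ and put $\Delta=c/\log n$. Choose a remaining site, and let $B_j$ be the set of remaining sites within distance $j\Delta$ of it. Take the first $j\ge0$ with $|B_{j+1}|\le1.05|B_j|$. Keep $B_j$ as a group, remove all of $B_{j+1}$, and repeat.

The groups cover at least $0.95n$ sites and are more than $\Delta$ apart. As $j\lesssim\log n$, their diameters are at most $1/9$ when $c$ is small. A group of $an$ sites thus satisfies $a^2/9+1-a^2\ge4/9$, so $a<0.8$. Collect groups by decreasing size until their union $V_0$ has at least $n/10$ sites. Then $|V_0|\le0.8n$, and the union $V_1$ of the other groups also has at least $n/10$ sites.

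Order the sites by $y_i=\delta(i,V_0)$, with the coordinates of each site adjacent. Compute the graph of this ordering as in Proposition~\ref{prop:graph}(c), and contract each site to a vertex. Call the result $H$. For $0\le\theta<\Delta$, the set $A_\theta=\{i:y_i\le\theta\}$ is an initial segment that contains $V_0$ and avoids $V_1$. Moreover,
\[
\int_0^\Delta\cut_H(A_\theta)\,d\theta\le\sum_{i<j}H_{ij}|y_i-y_j|\le\langle H,\delta\rangle .
\]
By Proposition~\ref{prop:graph}(a), one of these at most $n$ sets has
\begin{equation}\label{eq:round}
f(A_\theta)\le\langle H,\delta\rangle/\Delta+\zeta .
\end{equation}

\emph{Iteration.} Start anywhere in $\mathcal D$. After each rounding, replace $\delta$ by the Euclidean projection of $\delta-\alpha H$ on $\mathcal D$. Take $\alpha=c\zeta/(n^2L^4)$, so that $\alpha\langle H,H\rangle\le\zeta$. Whenever $\langle H,\delta-\delta^*\rangle>\zeta$, the squared distance to $\delta^*$ decreases by at least $\alpha\zeta$. It starts below $n^2$. Hence one of the first $1+n^2/(\alpha\zeta)$ rounds has
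\[
\langle H,\delta\rangle\le\cut_H(S^*)+\zeta\le CL^2f(S^*)+3\zeta ,
\]
by Proposition~\ref{prop:graph}(b). Return the best set seen in these rounds and use \eqref{eq:round}. \qed
\end{proof}

\subsection{From one cut to the general hierarchy}

Mutual information charges much more for a few strong factors than for many weak ones. We can afford the strong factors, and it is the weak ones that make the error. The following construction amplifies them. It was suggested by the submodularity of cuts in Gaussian relay networks \cite{parvaresh}.

\begin{proposition}\label{prop:amplify}
Let $\Gamma$ have spectrum in $[1/\kappa,1]$, and let $t\ge1$. The matrix
\[
\Xi_t=\begin{pmatrix}\Gamma^{-1}&\sqrt{t-1}\,I\\ \sqrt{t-1}\,I&t\Gamma\end{pmatrix}
\]
is positive definite with condition number at most $(\kappa+t)^2$. Let site $i$ consist of the $i$-th coordinate of each half. The function $f$ associated with $\Xi_t$ is then
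\[
f_t(A)=2\sum_i\log(1+t\sinh^2\sigma_i),
\]
where the $\sigma_i$ are those of $\Gamma$ for the cut $(A,A^c)$.
\end{proposition}

\begin{proof}
The Schur complement of the first block is $\Gamma$, so $\Xi_t\succ0$ and $\det\Xi_t=1$. The inverse is obtained by exchanging the diagonal blocks and negating the others. Thus $\Xi_t$ and its inverse have norm at most $\kappa+t$.

The principal minor on the sites of $A$ is $\det\big(t(\Gamma^{-1})_A\Gamma_A-(t-1)I\big)$. In canonical coordinates, $(\Gamma^{-1})_A\Gamma_A$ has eigenvalues $\cosh^2\sigma_i$, completed by ones. The minor is therefore $\prod_i(1+t\sinh^2\sigma_i)$, and the same holds for $A^c$. \qed
\end{proof}

\begin{theorem}\label{thm:tree}
Let $\Gamma$ be any $N\times N$ positive definite matrix with condition number at most $\kappa$. Let $1\le k\le N$, $0<\zeta\le1$ and $L=\log(2N\kappa/\zeta)$. In time polynomial in $N$ and $L$, one can compute a matrix $\widetilde\Gamma\in\Hk_{CkL^5}$, together with its hierarchy, such that
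\[
d(\Gamma,\widetilde\Gamma)\le CL^3\Big(\inf_{P\in\Hk_k}d(\Gamma,P)+\zeta\Big).
\]
\end{theorem}

\begin{proof}
Scale the spectrum into $[1/\kappa,1]$. It stays there under passage to principal submatrices and Schur complements. Let $k'=\lceil C_1kL^4\rceil$ with $C_1$ large, and let $t_{\max}$ be the least power of two above $N^2/\zeta^2$.

\emph{Algorithm.} A node consists of a set $U$ of assets and a matrix $\Gamma^U$ indexed by $U$. The root carries $\Gamma$. A node with one asset returns its matrix.

At any other node, apply Theorem~\ref{thm:cut}, with additive parameter $1$, to each function $f_t$ of $\Gamma^U$ for $t=1,2,4,\dots,t_{\max}$. Among the cuts $(A,B)$ obtained, keep the one that minimizes $e_U=\sum_{i>k'}\sigma_i^2$. The children carry $(\Gamma^U)_A$ and $(\Gamma^U)_{B|A}$. Let $\beta$ be the matrix of the regression of $B$ on $A$, with all canonical pairs after the first $k'$ set to zero. If the children return $\widetilde\Gamma^A$ and $\widetilde\Gamma^B$, return
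\[
\widetilde\Gamma^U=V_U\diag(\widetilde\Gamma^A,\widetilde\Gamma^B)V_U^\top,\qquad V_U=\begin{pmatrix}I&0\\ \beta&I\end{pmatrix}.
\]

\emph{Number of factors.} The depth is $O(\log N)$. Each node adds to $\diag(\widetilde\Gamma^A,\widetilde\Gamma^B)$ a matrix of rank at most $2k'$. Only the ancestors of a cluster contribute to its covariance with the outside. Hence $\widetilde\Gamma\in\Hk_{CkL^5}$.

\emph{Error at one node.} Fix $P\in\Hk_k$. Form $P^U$ by the same submatrices and Schur complements as $\Gamma^U$, and put $E_U=d(\Gamma^U,P^U)$. By Proposition~\ref{prop:model}, $P^U$ has a balanced cut of rank at most $k$. For $t\ge1$ we have
\[
\log(1+t\sinh^2\sigma)\le t\log\cosh^2\sigma\le t\sigma^2 .
\]
By \eqref{eq:tail}, that cut has $f_t\le2k\log(1+t\kappa)+tE_U^2$. The cut that we compute for $t$ thus satisfies
\begin{equation}\label{eq:ft}
f_t\lesssim L^3(kL+tE_U^2).
\end{equation}

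Suppose that $E_U^2>kL$, and take $t=1$. Since $\sigma_i\lesssim L$, we have $\sigma_i^2\lesssim L\log\cosh^2\sigma_i$. Hence $e_U\lesssim L^4E_U^2$.

Otherwise, take the largest $t$ in the list with $tE_U^2\le kL$. Then \eqref{eq:ft} gives $f_t\le k'$. Each index with $t\sinh^2\sigma_i>1$ contributes more than $1$ to $f_t$, so there are at most $k'$ of them. Since $y\le2\log(1+y)$ on $[0,1]$, we obtain
\[
e_U\le k'/t\lesssim L^3E_U^2+kL^4/t_{\max}.
\]
In both cases, $e_U\lesssim L^4(E_U^2+\zeta^2/N)$.

Now put $\overline\Gamma{}^U=V_U\diag(\Gamma^A,\Gamma^B)V_U^\top$. In canonical coordinates, it differs from $\Gamma^U$ only on the discarded pairs, where it equals $\diag(1,\cosh^{-2}\sigma_i)$. On such a pair the two relative eigenvalues have product $1$ and sum $2+\sinh^2\sigma_i\le2\cosh2\sigma_i$. Their logarithms are at most $2\sigma_i$ in absolute value, so $d(\Gamma^U,\overline\Gamma{}^U)^2\le8e_U$.

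\emph{Total error.} Let $\Gamma^{(\ell)}$ be the output when the nodes at depth $\ell$ return their matrices unchanged. One and the same congruence maps $\Gamma^{(\ell)}$ to $\diag(\Gamma^U)$ and $\Gamma^{(\ell+1)}$ to $\diag(\overline\Gamma{}^U)$. Here $U$ runs over the nodes at depth $\ell$, with earlier leaves carried along unchanged. By \eqref{eq:contract}, these nodes satisfy $\sum_UE_U^2\le d(\Gamma,P)^2$. Therefore
\[
d(\Gamma^{(\ell)},\Gamma^{(\ell+1)})^2\le8\sum_Ue_U\lesssim L^4\big(d(\Gamma,P)^2+\zeta^2\big).
\]
The triangle inequality over the $O(L)$ levels concludes the proof. \qed
\end{proof}

\section{Beyond a known matrix: toward a hierarchical filter}\label{sec:filter}

Applied to the empirical matrix, Theorem~\ref{thm:tree} guarantees nothing better than the raw error $N/\sqrt T$. However, the error of its output has a special structure, which the data can correct. We alternate the two operations.

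Throughout this section, $L=\log(NT\kappa)$.

\subsection{The difference between two hierarchies}

By Proposition~\ref{prop:model}(c), the difference of two hierarchical matrices is sparse plus low-rank. This alone is not enough: the two parts may be much larger than their sum, and whitening destroys sparsity. The next result deals with both problems.

\begin{proposition}\label{prop:split}
Let $W$ be positive definite with condition number at most $2\kappa$, let $\Phi=W^{-1/2}$, and let $e^{-L}\le\eta\le c/L$. Let $P_1,P_2$ satisfy $d_\infty(P_i,W)\le2\eta$. Suppose that each $P_i$ is a matrix of rank at most $r$ plus a block diagonal matrix with blocks of size at most $m$. The two partitions may differ. Then $R=\Phi(P_1-P_2)\Phi$ can be written as $R_1+R_2+R_3$, with
\[
|R_1|_1\le\sqrt{2Nm}\,\|R\|_F,\qquad\|R_2\|_*\lesssim L\sqrt r\,\|R\|_F,\qquad\|R_3\|_F\lesssim L\eta\,\|R\|_F .
\]
\end{proposition}

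\begin{proof}
The spectra of $W,P_1,P_2$ lie in an interval $[a,b]$ with $b/a\lesssim\kappa$.

\emph{Square roots.} Write $W-P_i=P_i^{1/2}ZW^{1/2}$, so that $\|Z\|\lesssim\eta$. The formula $x^{-1/2}=\pi^{-1}\int_0^\infty u^{-1/2}(x+u)^{-1}du$ gives
\[
P_i^{-1/2}W^{1/2}-I=\frac1\pi\int_0^\infty u^{-1/2}(P_i+u)^{-1}P_i^{1/2}\,Z\,W(W+u)^{-1}\,du .
\]
The norm of the integrand is at most $C\eta\,u^{-1/2}\min(a^{-1/2},u^{-1/2})\min(1,b/u)$. Hence $\|P_i^{-1/2}W^{1/2}-I\|\lesssim L\eta$.

Zolotarev's approximation \cite{akhiezer} provides a rational function $q$ of degree $J\lesssim\log(2b/a)\log(1/\eta)\lesssim L^2$ such that $|\sqrt x\,q(x)-1|\le\eta$ on $[a,b]$. Thus
\[
q(P_i)=(I+Y_i)\Phi,\qquad\|Y_i\|\lesssim L\eta .
\]
For symmetric $X,X'$ with spectra in $[a,b]$, we have $\rank(q(X)-q(X'))\le2J\rank(X-X')$. Indeed, for a polynomial of degree $J$, the range of the difference lies in the sum of the ranges of $X^j(X-X')$, $j<J$. Apply this to the numerator and the denominator.

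\emph{Approximate symmetries.} Write $\equiv$ for equality up to a matrix of rank $O(Jr)$. Let $D_i$ be a diagonal matrix of signs that are constant on the blocks of $P_i$. Then $\rank(D_iP_iD_i-P_i)\le2r$, and so
\[
q(P_i)D_i=D_i\,q(D_iP_iD_i)\equiv D_i\,q(P_i).
\]
With $U_i=(I+Y_i)^{-1}D_i(I+Y_i)$, this reads
\begin{equation}\label{eq:sym}
\Phi D_i\equiv U_i\Phi,\qquad\|U_i-D_i\|\lesssim L\eta .
\end{equation}
Define the linear maps $\mathcal A_i(X)=X-D_iXD_i$ and $\mathcal B_i(X)=X-U_iXU_i^\top$. The maps $\mathcal A_1$ and $\mathcal A_2$ commute, and $\mathcal A_i(P_i)\equiv0$. Hence $\mathcal A_1\mathcal A_2(P_1-P_2)\equiv0$. By \eqref{eq:sym},
\[
\mathcal B_1\mathcal B_2(R)\equiv\Phi\,\mathcal A_1\mathcal A_2(P_1-P_2)\,\Phi\equiv0 .
\]
This matrix has rank $O(Jr)$ and Frobenius norm $O(\|R\|_F)$. Its trace norm is therefore $O(L\sqrt r\,\|R\|_F)$. Again by \eqref{eq:sym}, it is within $CL\eta\|R\|_F$ of $\mathcal A_1\mathcal A_2(R)$ in Frobenius norm.

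\emph{Averaging.} Choose all block signs independently and uniformly. Then $\mathbb E\,\mathcal A_1\mathcal A_2(R)$ agrees with $R$ on the pairs separated by both partitions, and is zero elsewhere. So $R_1=R-\mathbb E\,\mathcal A_1\mathcal A_2(R)$ consists of at most $2Nm$ entries of $R$. Take $R_2=\mathbb E\,\mathcal B_1\mathcal B_2(R)$ and $R_3=R-R_1-R_2$. \qed
\end{proof}

\subsection{Concentration bounds and the filter}

Split the observations into two halves, with empirical covariance matrices $\hat\Sigma_0$ and $\hat\Sigma_1$. Put
\[
\Phi=\hat\Sigma_0^{-1/2},\qquad\tau=C\sqrt{N/T},\qquad\varepsilon=C\sqrt{(\log N)/T}.
\]

\noindent\textbf{Confidence set.}
Let $\mathcal C$ be the convex set of symmetric matrices $Q$ such that
\[
\|\Phi(Q-\hat\Sigma_1)\Phi\|\le\tau,\qquad|\Phi(Q-\hat\Sigma_1)\Phi|_\infty\le\varepsilon .
\]
The first constraint is on the scale of the Marchenko--Pastur band. The second is the kind of entrywise bound used to analyse linkage algorithms in \cite{marti}.

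\medskip
For $T\gtrsim N$, each half satisfies $\|\Sigma^{-1/2}\hat\Sigma_i\Sigma^{-1/2}-I\|\lesssim\sqrt{N/T}$ with probability at least $1-2e^{-3N}$ \cite[Theorem 4.6.1]{vershynin}. Condition on such a $\hat\Sigma_0$. Each entry of $\Phi(\hat\Sigma_1-\Sigma)\Phi$ is then an average of independent centered products of Gaussians of bounded variance. By Bernstein's inequality and a union bound, with probability at least $1-1/N$,
\begin{equation}\label{eq:event}
d_\infty(\hat\Sigma_0,\Sigma)\le\tau\qquad\text{and}\qquad\Sigma\in\mathcal C .
\end{equation}
Nothing else about the data will be used.

\medskip
\noindent\textbf{Spectral correction.}
Let $\psi(\lambda)=\lambda$ if $|\log\lambda|\le\eta$, and $\psi(\lambda)=1$ otherwise. Define
\[
[P]_Q=Q^{1/2}\,\psi(Q^{-1/2}PQ^{-1/2})\,Q^{1/2}.
\]
Directly from the definition,
\begin{equation}\label{eq:clip}
d_\infty([P]_Q,Q)\le\eta,\quad d([P]_Q,Q)\le d(P,Q),\quad\rank([P]_Q-P)\le\frac{d(P,Q)^2}{\eta^2}.
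\end{equation}

\noindent\textbf{The filter.}
Let $\zeta=T^{-1/2}$ and $\eta=c_\gamma L^{-4}$, where $c_\gamma$ is a small constant depending on $\gamma$. Start from $Q_0=\hat\Sigma_1$ and repeat $\lceil\log N\rceil$ times:
\begin{enumerate}
\item apply Theorem~\ref{thm:tree} to $Q_j$, with parameters $k$, $\zeta$ and $2\kappa$, to get $\widetilde Q_j$;
\item let $Q_{j+1}$ be the point of $\mathcal C$ nearest to $[\widetilde Q_j]_{Q_j}$ for the norm $X\mapsto\|\Phi X\Phi\|_F$.
\end{enumerate}
Return the last iterate. Stop early if an iterate is not positive definite with condition number at most $2\kappa$.

\begin{proof}[of Theorem~\ref{thm:filter}]
Assume \eqref{eq:event}. We fix $c_\gamma$ first and then take $C_\gamma$ large. The assumption on $T$ makes $\tau L^{11}$ as small as we wish, and in particular $e^{-L}\le\tau\ll\eta$.

Every $Q\in\mathcal C$ satisfies
\begin{equation}\label{eq:diam}
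\|\Phi(Q-\Sigma)\Phi\|\le2\tau,\qquad|\Phi(Q-\Sigma)\Phi|_\infty\le2\varepsilon .
\end{equation}
Hence the filter does not stop early, and $d_\infty(Q_j,\hat\Sigma_0)\lesssim\tau$. Moreover, $E_j=\|\Phi(Q_j-\Sigma)\Phi\|_F$ equals $d(Q_j,\Sigma)$ up to a factor $1+O(\tau)$.

Fix $P\in\Hk_k$ and an iteration $j$. Put
\[
E_*=d(\Sigma,P),\qquad G=E_j+E_*+\zeta,\qquad\omega=k^{1/4}N^{3/4}/\sqrt T .
\]
Theorem~\ref{thm:tree} gives $d(Q_j,\widetilde Q_j)\lesssim L^3G$. Let
\[
P_1=[P]_\Sigma,\qquad P_2=[\widetilde Q_j]_{Q_j},\qquad R=\Phi(P_1-P_2)\Phi .
\]
By \eqref{eq:clip}, both $P_i$ are within $2\eta$ of $\hat\Sigma_0$ for $d_\infty$, and
\[
\|\Phi(\Sigma-P_1)\Phi\|_F\le(1+C\eta)E_*,\qquad\|R\|_F\lesssim L^3G .
\]
By Proposition~\ref{prop:model}(c) and \eqref{eq:clip}, Proposition~\ref{prop:split} applies with $W=\hat\Sigma_0$ and
\[
m=L^3\sqrt{kN},\qquad r\lesssim\frac{kL^5N}{m}+\frac{L^6G^2}{\eta^2}.
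\]

Let $Z=\Phi(\Sigma-Q_{j+1})\Phi$. Since $Q_{j+1}$ is the projection of $P_2$ on a convex set containing $\Sigma$, we have $\|Z\|_F^2\le\operatorname{tr}\big(\Phi(\Sigma-P_2)\Phi\,Z\big)$. Write
\[
\Phi(\Sigma-P_2)\Phi=\Phi(\Sigma-P_1)\Phi+R_1+R_2+R_3
\]
and use \eqref{eq:diam}. This gives
\begin{align*}
E_{j+1}^2&\le\big((1+C\eta)E_*+\|R_3\|_F\big)E_{j+1}+2\varepsilon|R_1|_1+2\tau\|R_2\|_*\\
&\le\big(E_*+CL^4\eta\,G\big)E_{j+1}+CL^5\omega\,G+CL^7(\tau/\eta)\,G^2 .
\end{align*}
For nonnegative numbers, $x^2\le ux+v$ implies $x\le u+\sqrt v$. Therefore
\[
E_{j+1}\le E_*+C\Big(L^4\eta+\sqrt{L^7\tau/\eta}\Big)G+C\sqrt{L^5\omega\,G}.
\]
Our choice of constants makes the middle term at most $\gamma G/20$. The last term is at most $\gamma G/20+CL^5\omega/\gamma$. Since $\zeta\le\omega$,
\[
E_{j+1}\le\frac{\gamma}{10}E_j+\Big(1+\frac\gamma{10}\Big)E_*+\frac{CL^5\omega}{\gamma}.
\]
Initially $E_0\le\sqrt N\,\tau\lesssim N\omega$. After $\lceil\log N\rceil$ iterations, $E_j\le(1+\gamma/4)E_*+CL^5\omega/\gamma$. Multiply by $1+O(\tau)$ and take the infimum over $P$. \qed
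\end{proof}

\subsection{How do the classical filters compare?}

We call \emph{spectral filter} any estimator that commutes with the empirical covariance matrix or with the empirical correlation matrix.

A \emph{linkage filter} runs an agglomerative algorithm on the distances $(1-\hat\rho_{ij})/2$, where $\hat\rho_{ij}$ is the empirical Pearson correlation with known zero means. It gives the same correlation to all pairs joined by the same merge, and keeps the empirical variances. We assume that the linkage is space-conserving in the sense of \cite{marti}: the distance between two clusters lies between the least and the greatest distance between their members. Single, Average and Complete Linkage have this property. We set $d=\infty$ for an output that is not positive definite.

\begin{proposition}\label{prop:classical}
Fix $0<a<1$. Let $N\to\infty$ through even values, with $N\le T\le N^{2-a}$. For each of the two families, there is a correlation matrix $\Sigma\in\Hk_1$ with constant blocks and condition number at most $N$ such that, with probability tending to one, every filter of the family has $d(Q,\Sigma)\ge1$.
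\end{proposition}

On the same matrices, the error in Theorem~\ref{thm:filter} tends to zero as soon as $T\ge N^{3/2+a}$.

\begin{proof}
\emph{Spectral filters.} Take independent pairs with correlation $1/2$. The eigenvalues $3/2$ and $1/2$ of $\Sigma$ both have multiplicity $N/2$. Let $\hat\Sigma$ be the empirical covariance matrix. Given the data in the first eigenspace, the cross block of $\hat\Sigma$ has $N/2$ independent centered Gaussian rows. Each has expected squared norm of order $N/T$. With probability tending to one, we thus have
\[
\|\Sigma\hat\Sigma-\hat\Sigma\Sigma\|_F\gtrsim N/\sqrt T,\qquad\|\hat\Sigma\|\lesssim1 .
\]
The same holds for the empirical correlation matrix, which is within $O(\sqrt{N\log N/T})$ of $\hat\Sigma$ in Frobenius norm. If $Q$ commutes with one of these two matrices, replacing $\Sigma$ by $\Sigma-Q$ leaves the corresponding commutator unchanged. Hence $\|\Sigma-Q\|_F\gtrsim N/\sqrt T\to\infty$, which is incompatible with $d(Q,\Sigma)\le1$.

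\emph{Linkage filters.} Give a block $B$ of $N/2$ assets the common correlation $\rho=T^{-1/2}$, and let the other assets be independent. Put $b=a/4$ and $u=\sqrt{2(1+b)\log N}$. Join $i$ and $j$ by an edge when $\hat\rho_{ij}>u/\sqrt T$.

Let $X_i\in\mathbb R^T$ be the series of asset $i$, and $g_{ij}=\langle X_i,X_j\rangle/\|X_i\|$. With probability tending to one, all norms $\|X_i\|$ are $\sqrt T+O(\sqrt{\log N})$ and all $\hat\rho_{ij}$, $i\ne j$, are $o(1)$. Given an $X_i$ with such a norm, the $g_{ij}$ are jointly Gaussian, with means $O(1)$, variances at most $1$ and covariances at most $\rho$. On the event above, a given pair of adjacent edges thus occurs with probability at most $N^{-2-2b+o(1)}$. By Markov's inequality, there are at most $N^{1-2b+o(1)}$ such pairs.

Next, condition on the series in $B$. For $j\notin B$, the $g_{ij}$ with $i\in B$ are standard Gaussians with correlations $o(1)$. By Bonferroni's inequality, one of them exceeds $u+1$ with probability at least $N^{-b-o(1)}$. These events are independent for different $j$. With probability tending to one, we can therefore select $M=N^{1-b-o(1)}\le N/4$ isolated edges $(i,j)$ with $i\in B$ and $j\notin B$. Note that $M\rho\to\infty$.

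A space-conserving algorithm merges the ends of an isolated edge with each other before merging either with anything else. They then receive the same filtered correlation with every other asset. Let $s_i=1+o(1)$ be the empirical standard deviations. Let $v$ be the portfolio with weights $1/s_i$ and $-1/s_j$ on the selected edges. Let $w$ have weight $1$ on $M$ other assets of $B$. Then $v^\top Qw=0$, while $v^\top\Sigma v$, $w^\top\Sigma w$ and $v^\top\Sigma w$ all equal $(1+o(1))M^2\rho$. So $v-w$ and $v+w$ have the same filtered variance, but the ratio of their true variances tends to zero. Hence $d(Q,\Sigma)\to\infty$. \qed
\end{proof}

\section{Discussion}

The benefit of a hierarchy for filtering does not depend on recovering it, nor on its being exact. For Gaussian returns and $T\ge\widetilde\Omega(N)$, a polynomial-time filter matches the best hierarchy with $k$ factors, up to a factor $1+\gamma$ and an estimation term. When $\Sigma\in\Hk_k$, the Fisher--Rao error is small after $\widetilde O(\sqrt k\,N^{3/2})$ observations. The filter uses a hierarchy and a spectral constraint together, and Proposition~\ref{prop:classical} shows that neither classical family achieves this alone. Its output is a positive definite matrix, which need not be hierarchical itself.

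Several questions remain. We prove no lower bound matching Theorem~\ref{thm:filter}. Heuristically, $\sqrt N$ blocks of size $\sqrt N$ with correlation $T^{-1/2}$ lie at the computational threshold of sparse principal component analysis \cite{berthet}, and missing them costs $d^2\approx N^{3/2}/T$. The best dependence on $k$ is less clear. Our powers of $L$ and our running time are far too large for realistic data sets, so a practical version of the filter is still needed. Finally, the proof uses the data only through \eqref{eq:event}. Any estimators that satisfy \eqref{eq:event} for heavy-tailed returns, or for a copula with unknown margins, would extend the theorem to those settings.

\begin{thebibliography}{99}

\bibitem{anw} A. Agarwal, S. Negahban, M. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.} 40, 2012.

\bibitem{akhiezer} N. Akhiezer. \emph{Elements of the Theory of Elliptic Functions}. AMS, 1990.

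\bibitem{armstrong} R. Armstrong, A. Damle, S. Otto. Estimating hierarchically rank structured covariance matrices. arXiv:2609.09944, 2026.

\bibitem{berthet} Q. Berthet, P. Rigollet. Computational lower bounds for sparse PCA. arXiv:1304.0828, 2013.

\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{bhatiaPD} R. Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem{bun} J. Bun, R. Allez, J.-P. Bouchaud, M. Potters. Rotational invariant estimator for general noisy matrices. arXiv:1502.06736, 2015.

\bibitem{bunea} F. Bunea, C. Giraud, X. Luo, M. Royer, N. Verzelen. Model assisted variable clustering: minimax-optimal recovery and algorithms. \emph{Ann. Statist.} 48, 2020.

\bibitem{cpw} V. Chandrasekaran, P. Parrilo, A. Willsky. Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.} 40, 2012.

\bibitem{choo} D. Choo, Y. Dagan, C. Daskalakis, A.-V. Kandiros. Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291, 2022.

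\bibitem{poet} J. Fan, Y. Liao, M. Mincheva. Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B} 75, 2013.

\bibitem{garcia} A. Garc\'ia-Medina, S. Miccich\`e, R. Mantegna. Two-step estimators of high dimensional correlation matrices. arXiv:2212.14650.

\bibitem{krv} R. Khandekar, S. Rao, U. Vazirani. Graph partitioning using single commodity flows. \emph{J. ACM} 56, 2009.

\bibitem{laloux} L. Laloux, P. Cizeau, J.-P. Bouchaud, M. Potters. Noise dressing of financial correlation matrices. \emph{Phys. Rev. Lett.} 83, 1999.

\bibitem{lr} T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46, 1999.

\bibitem{mantegna} R. Mantegna. Hierarchical structure in financial markets. \emph{Eur. Phys. J. B} 11, 1999.

\bibitem{marti} G. Marti, F. Nielsen, P. Donnat, S. Andler. On clustering financial time series: a need for distances between dependent random variables. arXiv:1603.07822, 2016.

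\bibitem{narasimhan} M. Narasimhan, J. Bilmes. PAC-learning bounded tree-width graphical models. \emph{UAI}, 2004.

\bibitem{oum} S. Oum, P. Seymour. Approximating clique-width and branch-width. \emph{J. Combin. Theory B} 96, 2006.

\bibitem{parshakova} T. Parshakova, T. Hastie, E. Darve, S. Boyd. Factor fitting, rank allocation, and partitioning in multilevel low rank matrices. Preprint, 2023.

\bibitem{parvaresh} F. Parvaresh, R. Etkin. Efficient capacity computation and power optimization for relay networks. \emph{IEEE Trans. Inform. Theory} 60, 2014.

\bibitem{soloff} J. Soloff, A. Guntuboyina, M. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

\bibitem{svitkina} Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.} 40, 2011.

\bibitem{tola} V. Tola, F. Lillo, M. Gallegati, R. Mantegna. Cluster analysis for portfolio optimization. \emph{J. Econ. Dyn. Control} 32, 2008.

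\bibitem{tumminello} M. Tumminello, F. Lillo, R. Mantegna. Shrinkage and spectral filtering of correlation matrices: a comparison via the Kullback--Leibler distance. arXiv:0710.0576, 2007.

\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}
\end{document}
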